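# Universum Programming: Simulating Learners of Halfspaces Using Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Universum prescription mixes labeled data with unlabeled data that carry a "none of the above" target, and it is usually understood as a regularizer. We show that the unlabeled data can dictate the entire learning algorithm. Consider a two-class linear softmax model on bounded integer inputs, trained from zero by plain stochastic gradient descent. For every efficient deterministic learner that outputs a halfspace with polynomially bounded integer weights, we construct a universum of polynomial size that makes training reproduce the learner with high probability, up to an unavoidable symmetry between the classes. The universum does not depend on the labeled sample. Its points are long vectors that use spare coordinates on which labeled inputs vanish. The result holds for uniform prescription, dustbin class and background class, at every constant step size and every sampling probability. Two lower bounds show that the same guarantee is impossible for exact minimization of the training objective, and for short universum points.

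## 1 Introduction

Zhang and LeCun (2017) proposed a simple use of unlabeled data. With probability $p$, the optimizer receives an unlabeled point whose target says that it belongs to no class. They observed lower test errors and explained them as regularization, using Rademacher complexity. We ask how much such a method can achieve when the unlabeled data are chosen as well as possible, but before the labeled sample is seen. For two-class linear models with spare coordinates, it can match any efficient learner of halfspaces with bounded integer weights, using the same labeled examples.

We treat all three of their methods. Uniform prescription asks for equal class probabilities on unlabeled points. Dustbin class sends these points to an extra trained output, and background class sends them to an extra constant output.

The universum goes back to Vapnik (1998) and Weston et al. (2006). Sinz et al. (2007) analyzed the penalty that it induces in support vector machines, and uniform targets are now common under the name of outlier exposure (Hendrycks, Mazeika and Dietterich 2019). These works treat the extra data as a term in an objective. Machine teaching (Liu and Zhu 2016) and data poisoning (Biggio, Nelson and Laskov 2012) also design training points, but with knowledge of the target classifier or of the other data.

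The closest results concern the computational power of gradient descent. Abbe and Sandon (2020) showed that stochastic gradient descent (SGD) can simulate any efficient learner. Abbe et al. (2021) extended this to minibatches and rounded gradients, and we borrow their plan of first extracting the sample and then computing on it. Both works put the program into a specially built network and its initialization. Chatziafratis, Roughgarden and Wang (2019) encoded polynomial-space computations in online gradient descent on convex losses. They design all the examples and their order, and no unknown sample is learned.

Our result needs none of these kinds of control. The loss is convex, the initial weights are zero, the order is random, and the labeled data are arbitrary. Only unlabeled points are designed. To our knowledge this is the first universality theorem under these conditions. The output is necessarily a linear classifier, and we do not treat minibatches or rounding.

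## 2 Universum Prescription for Linear Models

Let $\mathcal X=\{-B,\dots,B\}^d$, and let $S$ be a multiset of $n$ examples from $\mathcal X\times\{\pm1\}$. We make the following assumptions.

1. (Model assumption) An input $x$ is presented as $(1,x,0,\dots,0)\in\mathbb R^{d+1+m}$. The last $m$ coordinates are called spare. The two classes have scores $\langle w_+,z\rangle$ and $\langle w_-,z\rangle$ at a point $z$, and the loss is softmax cross-entropy.
2. (Training assumption) The weights start at zero. Each step independently draws a uniform point of the universum $U\subset\mathbb R^{d+1+m}$ with probability $p$, and a uniform example of $S$ otherwise. It then takes an exact gradient step of constant size $\eta$, without momentum or weight decay.

Uniform prescription gives universum points the target $(1/2,1/2)$. Dustbin class assigns them to a third class with score $\langle w_0,z\rangle$. Background class does the same with $w_0$ fixed at zero, which is the setting of the original experiments.

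One pair of equations describes all three methods. Write $P_+,P_-,P_0$ for the output probabilities, with $P_0=0$ under uniform prescription. Put
$$v=\frac{w_+-w_-}{2},\qquad s=\frac{w_++w_-}{2}-w_0,\qquad K(z,z')=\frac\eta2\langle z,z'\rangle,$$
and regard $v$ and $s$ as linear functions. Then
$$\theta(z):=P_+(z)-P_-(z)=(1-P_0(z))\tanh v(z).$$
Give universum points the label $y=0$. A step on $(z,y)$ performs
$$v\leftarrow v+(y-\theta(z))K(z,\cdot),\qquad s\leftarrow s+\kappa\,(|y|-1+P_0(z))K(z,\cdot).\tag{1}$$
Here $\kappa=3$ for dustbin class and $\kappa=1$ for background class, and in both cases $P_0=1/(1+2e^{s}\cosh v)$. Under uniform prescription $s$ plays no role.

## 3 Simulation of Learners

**Definition 1 (Learner).** A learner $A$ is a Boolean circuit that maps each multiset $S$ of $n$ examples, given as a sorted list, to an affine function $A(S)$. This function has integer coefficients in $[-B,B]$ and does not vanish on $\mathcal X$. Its sign is the classifier.

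Zeros can always be removed by replacing a function $\varphi$ with $2\varphi+1$ and enlarging $B$.

Let $-S$ denote $S$ with all labels reversed. By (1), reversing the labels turns $v$ into $-v$, whatever the universum. Training therefore cannot prefer the rule $S\mapsto A(S)$ to its mirror image $S\mapsto -A(-S)$. The two rules agree whenever $A$ treats the classes alike.

**Theorem 1 (Universality of prescription).** Fix one of the three prescriptions, a learner $A$, a step size $\eta>0$, and $p,\delta\in(0,1)$. There is a number
$$T_0=\mathrm{poly}\Big(\mathrm{size}(A),n,d,B,\tfrac1\delta,\eta,\tfrac1\eta,\tfrac1p,\tfrac1{1-p}\Big)$$
such that for every $T\ge T_0$ there is a universum $U$ of $m\le2T^3$ points, each of norm at most $T^{14}$, with the following property under assumptions 1 and 2.

For every sample $S$ of size $n$, with probability at least $1-\delta$ over the draws, there is a $\varphi\in\{A(S),-A(-S)\}$ such that the model predicts $\operatorname{sign}\varphi(x)$ for all $x\in\mathcal X$ at every step $t\in[\delta T,T]$. In particular, the extra class is not predicted on $\mathcal X$ during these steps.

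The proof is in the supplemental material. No point of the constructed universum lies in the span of the labeled inputs, so its points do belong to neither class.

The theorem loses no labeled examples. Suppose that $A$ has test error at most $\epsilon$ with probability $1-\beta$ on a family of distributions closed under label reversal. Then prescription has error at most $\epsilon$ with probability $1-2\beta-\delta$, with the same $n$.

For example, let $\mathcal H$ be a polynomially long list of such halfspaces, closed under negation, and let $A$ minimize the number of training errors over $\mathcal H$. Both candidates for $\varphi$ are then exact minimizers of the 0–1 loss. SGD on a convex loss thus reaches excess error $\epsilon$ relative to $\mathcal H$ from $O(\epsilon^{-2}\log(|\mathcal H|/\beta))$ labels, under arbitrary label noise.

The construction uses three ideas. First, in a large universum no point is drawn twice, so the diagonal of the Gram matrix never affects training. The remaining entries can be chosen freely, and the dynamics can behave as if the kernel were indefinite. Second, a point drawn when its score is nearly zero stores that score in the weights. Such records reveal the labeled sample, although labeled steps keep arriving at a constant rate. Third, groups of points that inhibit each other evaluate a circuit on the records and write its output into the first $d+1$ weights.

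## 4 Effect of the Optimizer and of the Universum Norm

One may ask whether theorem 1 is still a form of regularization, and whether long points are needed. A one-dimensional problem answers both questions. It is of the kind used to show that convex losses are sensitive to outliers (Long and Servedio 2010; Ben-David et al. 2012).

Fix $B\ge8$. Let $\mathbf D$ give mass $1/2-1/B$ to each of $(1,+1)$ and $(-1,-1)$, and mass $1/B$ to each of the outliers $(B,-1)$ and $(-B,+1)$. Since $\mathrm E[y]=0$ and $\mathrm E[yx]<-1$, the sample averages satisfy
$$\overline{yx}+|\overline y|\le-\tfrac12\tag{2}$$
with probability tending to one as $n\to\infty$. Theorem 1 with $\mathcal H=\{\pm(2x+1)\}$ gives test error $2/B$ with probability $1-\delta-o(1)$.

Call a model *adequate* if $v(1)>0>v(-1)$. With ties counted as errors, any other model has test error at least $1/2-1/B$, even if the extra class is ignored. Write $v(x)=v_0+v_1x$. An adequate model has $v_1>|v_0|$, so (2) gives
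$$\overline{y\,v(x)}\le-v_1/2<0.\tag{3}$$

**Theorem 2 (Failure of exact minimization).** Let $S$ satisfy (2). For any of the three prescriptions, any universum and any $p<1$, no minimizer of the joint training loss is adequate. This remains true after adding weight decay, or any other penalty that is symmetric in $w_+$ and $w_-$.

*Proof.* The loss of a labeled example is $-y\,v(x)$ plus a term symmetric in $w_+$ and $w_-$, an instance of the factorization of Patrini et al. (2016). The loss of a universum point is symmetric. By (3), exchanging $w_+$ and $w_-$ strictly improves any adequate model. ∎

On this problem SGD with a suitable universum has error near zero for large $B$, while every regularized solution has error near one half or worse.

**Theorem 3 (Failure of short universum points).** Let $S$ be a sample from the support of $\mathbf D$ that satisfies (2), and suppose that $\eta\|z\|^2\le4$ for all $z\in U$. Let $\delta\le1/4$ and $T\ge1/\delta$. For any of the three prescriptions, the probability that SGD is adequate at every step in $[\delta T,T]$ is at most $c\delta$, where $c$ depends only on $\eta,p,B$.

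For small $\delta$, the guarantee of theorem 1 therefore requires a point with $\eta\|z\|^2>4$, however many points and spare coordinates are allowed. The proof is in the supplemental material.

## 5 Conclusion and Outlook

For two-class linear models with spare coordinates, each of the three prescriptions lets plain SGD simulate any efficient learner of halfspaces with bounded integer weights. Minimizers of the same objective cannot do so. The best case of universum prescription therefore lies strictly beyond its effect as a regularizer.

Our universum is artificial and its size is a large polynomial, so the theorem does not explain the gains observed with natural images. It remains open how far the norms and the number of spare coordinates can be reduced, and whether the result extends to more classes, momentum and minibatches.

## Supplemental: proof of theorem 1

We first reduce the three prescriptions to one process with freely chosen symmetric couplings. We then specify the couplings, show that the process records the sample, and show that it evaluates a circuit on the records.

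The notation $O(\cdot)$ hides factors that are polynomial in the arguments of $T_0$ and independent of $T$ and $S$. At finitely many places we need $T$ to exceed an $O(1)$ quantity, and this defines $T_0$. A quantity is *negligible* if it is at most $e^{-T}$ times a fixed power of $T$. We write $a=b\pm c$ for $|a-b|\le c$. Put $\delta'=\delta/20$, and let $m$ be the power of two in $[T^3,2T^3)$.

### Reduction to types

Each universum point has a *type* $u$. Let $\pi_u$ be the probability that a step draws type $u$. Any values with $\sum_u\pi_u=p$ and $m\pi_u/p$ integral are available.

**Lemma 1 (Realization of couplings).** Let $\alpha_u$ be affine functions with coefficients $O(T^6)$, and let $J$ be a symmetric matrix on types with entries of magnitude at most $T^{23}$. There are $m$ points of norm at most $T^{14}$, each with a nonzero spare part, such that
$$K(z,x)=\alpha_u(x),\qquad K(z,z')=-J(u,u')$$
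for all $x\in\mathcal X$ and all distinct points $z,z'$ of types $u,u'$. The case $u=u'$ is included.

*Proof.* The first equation determines the first $d+1$ coordinates $a(z)$ of $z$. Form the $m\times m$ matrix with diagonal $T^{27}$ and off-diagonal entries
$$-\tfrac2\eta J(u,u')-\langle a(z),a(z')\rangle=O(T^{23}).$$
It is strictly diagonally dominant, and hence the Gram matrix of $m$ nonzero vectors in $\mathbb R^m$. Use these as the spare parts. ∎

The *charge* $Q_u$ is the sum of the values of $\theta$ at all past draws of type $u$, so $\sum_u|Q_u|\le T$. For a function $f$, let $Z[f]$ be the sum of $(y-\theta(x))f(x)$ over past labeled steps. By (1), for a point $z$ of type $u$ that has not yet been drawn, and for $x\in\mathcal X$,
$$v(z)=Z[\alpha_u]+\sum_{u'}J(u,u')Q_{u'},\qquad v(x)=Z[K(x,\cdot)]-\sum_u\alpha_u(x)Q_u.\tag{4}$$
The same formulas give $s/\kappa$ if we replace $y-\theta$ by $P_0$ in $Z$, and $\theta$ by $1-P_0$ in the charges.

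Some point is drawn twice with probability at most $T^2/m\le\delta'$. At this cost we study the process in which types are drawn independently and (4) always holds.

One type $o$, the *primer*, has $\alpha_o=0$. Under uniform prescription all its couplings are zero. Otherwise we set $J(o,o)=-T^{23}$, and $J(o,u)=T^{21}$ for $u\ne o$. All remaining couplings will have magnitude at most $T^{19}$. The *field* of a type $u\neq o$ is
$$F_u=Z[\alpha_u]+\sum_{u'\ne o}J(u,u')Q_{u'}.$$

**Lemma 2 (Common dynamics).** If the primer is drawn before every other type, then each draw of $u\ne o$ adds $\tanh F_u\pm e^{-T}$ to $Q_u$.

*Proof.* For uniform prescription this is exact. For the other methods, the first draw of $o$ has $v=s=0$, so $\theta=0$ and $1-P_0=2/3$. At later draws of $o$,
$$s+|v|\le\kappa\big(-\tfrac23T^{23}+T^{22}\big)+T^{22}+T^{23}|Q_o|.$$
Since $|\theta|\le2e^{s+|v|}$, induction gives $|Q_o|\le e^{-T^2}$ throughout. At any other type, $s\ge\frac23T^{21}-O(T^{20})$, so $P_0\le e^{-T^2}$. The increment is $(1-P_0)\tanh(F_u+T^{21}Q_o)$, which proves the claim. ∎

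Call a field *saturated* if its magnitude is at least $T$. A draw then adds the sign of the field to the charge, up to a negligible error.

### The construction

The primer forms stage 0. The other types are listed in table 1.

**Table 1: The types of the universum**

| Stage | Type $u$ | $\alpha_u(x)$ | Prescribed part of the field |
|---|---|---|---|
| 1 | $d+2$ clocks | $0,1,x_1,\dots,x_d$ | $T^{19}C$ |
| 2 | first switch | $-T^3$ | $T^{10}C$ |
| 3 | recorders | $-g(x)/T$ | $-T^{13}Q_u$ |
| 4 | second switch | $-T^5$ | $-T^{10}C$ |
| 5 | recorders | $g(x)/T$ | $-T^{13}Q_u$ |
| 6 | $L$ togglers | $0$ | $T^{14}C-T^{16}Q_u$ |
| 6 | readers $(\rho,\rho',i)$ | $0$ | $T^9\big(\frac T2(Q_\rho-Q_{\rho'})-(i-\frac12)I\big)$ |
| 6 | gates $j$ | $-T^6\varphi_j(x)$ | $T^8\big(\hat C-\tau_jI-2\sum_{u\sim j}r_u\big)$ |

Here $C$ is the total charge of the clocks. We now define the other symbols.

**Test functions.** Fix a prime $q=O(1)$ larger than $2B$ and $dn^2$, and put $G=(2B+1)dqB+B$. For $0\le\lambda<q$ and $1\le l\le d$, let
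$$h_\lambda(x)=\sum_{j=1}^d(\lambda^j\bmod q)\,x_j,\qquad g_{\lambda,l}(x)=4G+(2B+1)h_\lambda(x)+x_l.$$
Each $g=g_{\lambda,l}$ takes integer values in $[3G,5G]$. Stages 3 and 5 each have one *group* of recorders for every $g$.

**Schedule.** Each stage $i\le5$ has a deadline $t_i$ and a task.

- Stage 0: the primer is drawn.
- Stage 1: $|C|$ reaches $T^{-3}$.
- Stages 2 and 4: the switch is first drawn at some time $\tau$, and each label present in $S$ is then drawn $2\tau$ more times.
- Stages 3 and 5: every recorder of the stage is drawn.

We choose probabilities and increasing deadlines stage by stage. Given $t_{i-1}$, stage $i$ receives total probability between $\delta'p/(2t_{i-1})$ and $\delta'p/t_{i-1}$. It is split equally among the types of the stage, with each $\pi_u/p$ a power of $1/2$. In a recorder stage we first fix the probability $\omega$ of a group, and then split it among $R$ recorders, where $R=O(1)$ is a power of two chosen in lemma 5. The primer keeps the remaining probability, which is at least $p/2$.

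We then choose $t_i=O(1)$ so that the task adds at most $\delta'$ to the failure probability. For stage 1 this is justified by lemma 3. The other tasks wait for $O(1)$ occurrences of events that have probability $1/O(1)$ per step.

With probability at least $1-12\delta'$ the run is therefore *on schedule*: every task meets its deadline, and no type of stage $i\ge1$ is drawn by time $t_{i-1}$.

**Stage 6.** There is a reader for each ordered pair $\rho\neq\rho'$ of recorders in one group and each integer $1\le i\le5Gt_5$. The readers are the inputs of a circuit of $O(1)$ NOR gates, specified after lemma 5. The gates are numbered $1,2,\dots$ in topological order, and $u\sim j$ means that a wire joins $u$ and $j$ in either direction. Each $\varphi_j$ is affine with $0\le\varphi_j\le2B$ on $\mathcal X$.

Let $M$ be the number of readers and gates, and set
$$\gamma=\frac{\delta}{300BM^4},\qquad \tau_j=50M^2\gamma\,j,\qquad L=\Big\lceil\frac{16}{\delta'\gamma^3}\Big\rceil.$$
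Put $\tau_u=0$ for readers. Let $\pi$ be the probability of each type of stage 6, and let $\pi_c$ be the total probability of the clocks. Define
$$\hat C=\frac{C}{\pi_cT},\qquad I=\frac2L\sum_{\text{togglers }e}Q_e,\qquad r_u=\frac{\hat C}2+\begin{cases}Q_u/(\pi T)&u\text{ a reader},\\ Q_u/(2\pi T)&u\text{ a gate}.\end{cases}$$

**Couplings.** The last column of table 1 is a linear form in the charges of the same row and of earlier rows. Its coefficients define $J(u,u')$ for these pairs. They are symmetric within each row, and we extend $J$ by symmetry.

Thus $F_u$ is the sum of $Z[\alpha_u]$, the last column, and *feedback* from later rows. The feedback is zero until a type in a later row is drawn. Since $\sum|Q_u|\le T$, it is always
$$O(T^{15})\text{ for clocks},\quad O(T^{11})\text{ for recorders},\quad O(T^{10})\text{ for togglers},\quad O(T^8)\text{ for readers}.\tag{5}$$
Switches and gates receive none.

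### Recording the sample

**Lemma 3 (Starting the clock).** Suppose that the primer was drawn first, no stage after stage 1 has been drawn, and $|C|$ has so far stayed below $T^{-3}$. Then $|C|$ reaches $T^{-3}$ within two steps with conditional probability at least $(1-p)\pi_c/(d+2)$. Once this happens, $C$ keeps its sign $\sigma$, and each clock draw adds $\sigma$ to $C$ up to a negligible error.

*Proof.* Suppose first that $|Z[\alpha_u]|\ge1/T$ for some clock $u$. Its field differs by that amount from the field of the clock with $\alpha=0$. One of the two fields has magnitude at least $1/(2T)$. Drawing that clock changes $C$ by more than $2T^{-3}$, which suffices.

Otherwise $|Z[\alpha_u]|<1/T$ for every clock. Each past clock draw changed $C$ by less than $2T^{-3}$, so every clock charge is $O(T^{-2})$. By (4), $v=O(1/T)$ on $\mathcal X$. Any labeled step now changes $Z[1]$ by at least $1/2$ and leads to the first case.

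Finally, when $|C|\ge T^{-3}$, the term $T^{19}C$ dominates $Z[\alpha_u]=O(T)$ and the feedback (5). All clock fields are then saturated with the sign of $C$. ∎

From now on the run is on schedule. Multiplying the labels, $v$, $Z$ and all charges by $\sigma$ preserves the equations. We may therefore assume that $C\ge T^{-3}$ after time $t_1$ and that the sample is $\sigma S$. We undo this change at the end.

For a set $W$ of types, let $\chi_W$ be $-1$ raised to the number of past draws from $W$. The *recorded label* is $-1$ in stage 3 and $+1$ in stage 5. For recorders $\rho,\rho'$ in the group of $g$, let $D(\rho,\rho')$ be the sum of $g(x)$ over the examples with the recorded label that are drawn between the first draws of $\rho'$ and $\rho$. The sum is taken with a minus sign if $\rho$ comes first. Thus $|D|\le5Gt_5$.

**Lemma 4 (Persistent records).** After its first draw, a recorder satisfies
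$$Q_\rho=a_\rho-\operatorname{sign}(a_\rho)\frac{1+\chi_\rho}2$$
up to a negligible error, where $a_\rho$ is constant in time. Within a group the numbers $a_\rho$ have a common sign, and
$$\tfrac T2(a_\rho-a_{\rho'})=D(\rho,\rho')+O(T^{-2}).$$

*Proof.* On $\mathcal X$, every $\alpha_u$ is either $O(1)$ or nonpositive. Hence $s(x)\ge-O(T)$ at all times. Since $P_0\le e^{-s-|v|}$, for every $x\in\mathcal X$ and all three prescriptions,
$$|v(x)|\ge T^2\quad\Longrightarrow\quad P_0(x)\text{ and }\theta(x)-\operatorname{sign}v(x)\text{ are negligible}.\tag{6}$$

The switch fields are saturated, because $T^{10}C\ge T^7$ and $|Z[\alpha_u]|\le2T^6$. From the first draw of the first switch until $t_3$, equation (4) gives $v\ge T^3/2-O(T)$ on $\mathcal X$. In this period, up to negligible errors, positive examples leave $Z[g]$ unchanged and negative examples add $-2g(x)$. From the first draw of the second switch until $t_5$, we have $v\le-T^5/2+O(T^4)$ on $\mathcal X$. Then only positive examples contribute, and each adds $2g(x)$.

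At its first draw a recorder has no charge and no feedback. Its field is $\mp Z[g]/T$, with $Z[g]=O(1)$ because $t_5=O(1)$. Its charge becomes $a_\rho=\mp Z[g]/T+O(T^{-3})$. This proves the formula for differences.

Suppose that both labels occur in $S$. The steps up to the switch time $\tau$ contribute at most $10G\tau$ to $|Z[g]|$. The next $2\tau$ examples with the recorded label contribute at least $12G\tau$ with one fixed sign, and they precede all recorders of the stage. If only one label occurs, all terms of $Z[g]$ have the same sign. The first term has magnitude at least $3G$, since $v=0$ until the first labeled step. In both cases the $a_\rho$ of a group share a sign and satisfy $1/T\le|a_\rho|\le1/2$.

At later draws, the term $-T^{13}Q_\rho$ has magnitude at least $T^{12}/2$, so it dominates $Z[\alpha_\rho]$ and the feedback (5). By induction, the charge alternates between $a_\rho$ and $a_\rho-\operatorname{sign}(a_\rho)$, with negligible accumulated error. ∎

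**Lemma 5 (Decoding).** The group sizes $R=O(1)$ can be chosen so that, outside an event of probability $4\delta'$, a fixed circuit of size $O(1)$ computes $\sigma S$ from the integers $D(\rho,\rho')$.

*Proof.* Fix a group and a label, and extend the sequence of draws indefinitely. Consider the successive draws from the group after the preceding deadline. A *gap* is the sum of $g(x)$ over examples with the fixed label between two consecutive such draws. The gaps are independent copies of a variable $Y$.

Let $\beta$ be the probability that a step draws the fixed label. Let $n_a$ be the number of examples with that label and with $g(x)=a$. A sum of two or more values of $g$ exceeds $5G$. Hence, for $3G\le a\le5G$,
$$\Pr[Y=0]=\frac{\omega}{\omega+\beta}\ge\omega,\qquad \Pr[Y=a]=\frac{(1-p)n_a}{n}\cdot\frac{\omega}{(\omega+\beta)^2}.$$
It follows that
$$n_a=\frac{n\omega}{1-p}\cdot\frac{\Pr[Y=a]}{\Pr[Y=0]^2}.$$
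By Hoeffding's inequality, the frequencies among the first $N=O(1)$ gaps determine every $n_a$ by rounding. We choose $N$ so that this holds for all groups of the stage and both labels, except with probability $\delta'$. Covering both labels accounts for the random sign $\sigma$.

Now take $R=O(1)$ with $R\ge qd(N+1)^2/\delta'$. Except with probability $\delta'$, the first $N+1$ draws of every group are distinct recorders. For a fixed $\rho'$, the value $D(\rho,\rho')$ is nondecreasing in the time of the first draw of $\rho$. Sorting these values and taking successive differences therefore yields the first $N$ gaps.

From $g_{\lambda,l}(x)$ one reads off the pair $(h_\lambda(x),x_l)$. So for each label and all $\lambda,l$ we know the multiset of these pairs. If $x\ne x'$, then $h_\lambda(x)-h_\lambda(x')$ is, modulo $q$, a nonzero polynomial in $\lambda$ of degree at most $d$. Since $q>dn^2$, some $h_\lambda$ separates all distinct inputs with that label. Any $\lambda$ with the largest number of distinct hash values does so. Matching the pairs by hash value recovers the inputs and their multiplicities.

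This procedure takes polynomial time, given hard-wired rational approximations of $\omega/(1-p)$. The two stages together fail with probability at most $4\delta'$. ∎

We can now specify the NOR circuit. The reader $u=(\rho,\rho',i)$ represents the bit $b_u=\mathbf 1[D(\rho,\rho')\ge i]$, and these bits determine all values of $D$. The circuit applies lemma 5 and computes $\psi=A(\sigma S)$. Let $b_j$ be the value of gate $j$.

The function $\psi$ is an integer combination of $1,B+x_1,\dots,B+x_d$, with coefficients of magnitude at most $B'=B+dB^2$. Each of these $d+1$ functions serves as $\varphi_j$ for $2B'$ output gates. If its coefficient is $c$, the circuit sets $B'+c$ of those gates to one. All other gates have $\varphi_j=0$. Thus
$$\sum_j(2b_j-1)\varphi_j=2\psi.\tag{7}$$

### Evaluating the circuit

Write $\bar t=t/T$. Call a time $t$ *regular* if $t>t_5$ and $|I-1|\le\gamma$.

**Lemma 6 (Averaging).** Outside an event of probability $2\delta'$, at most $\gamma T$ times are irregular, and for all $t\le T$,
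$$\hat C=\bar t+O(T^{-1/3}),\qquad \frac{Q_u}{\pi T}=\frac1T\sum_{i<t}\tanh F_u(i)+O(T^{-1/3}),\qquad \frac1T\sum_{i<t}\chi_W(i)=O(T^{-1/3}).$$
Here $u$ is any reader or gate, and $W$ is any set of one or two recorders.

*Proof.* Let $\pi_W$ be the probability of a set $W$ of types. If $|f(i)|\le1$ and $f(i)$ is determined by the first $i$ steps, then
$$\sum_{i<t}f(i)\big(\mathbf 1[\text{step }i+1\text{ draws from }W]-\pi_W\big)$$
is a martingale. By the Azuma–Hoeffding inequality, its magnitude stays below $T^{2/3}$ except with probability $2T\exp(-T^{1/3}/2)$.

Apply this with $f=1$ for the clocks, with $f=\tanh F_u$ for $W=\{u\}$, and with $f=\chi_W$ for recorders. In the last case the sum of $f$ over the draws from $W$ is alternating, so it equals 0 or 1. With lemmas 2 and 3, this gives the three estimates except with total probability $\delta'$.

By (5), the field of a toggler is saturated and positive when its charge is negligible. It is saturated and negative when its charge is near one. So $Q_e=(1-\chi_e)/2$ and $I=1-\frac1L\sum_e\chi_e$, up to negligible errors. For distinct togglers, $\mathrm E[\chi_e\chi_{e'}]=(1-4\pi)^t$ at time $t$. The expected number of times with $|\frac1L\sum_e\chi_e|>\gamma/2$ is therefore at most
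$$\frac4{\gamma^2}\Big(\frac{T+1}L+\frac1{4\pi}\Big)\le\frac{\delta'\gamma T}2.$$
Markov's inequality and $t_5=O(1)$ complete the proof. ∎

The next lemma rests on a classical observation (see Cook 1985). In a NOR circuit, every neighbor of a true node is false, and every false gate has a true input. This makes symmetric couplings harmless and prevents errors from growing with depth.

**Lemma 7 (Circuit evaluation).** On the event of lemma 6, for all $t\le T$ and every reader or gate $u$,
$$\big|r_u-b_u(\bar t-\tau_u)_+\big|\le\begin{cases}3\gamma&\text{if }b_u=0,\\20M\gamma&\text{if }b_u=1.\end{cases}$$

*Proof.* Consider a reader $u=(\rho,\rho',i)$ at a regular time. Suppose that $\chi_\rho=\chi_{\rho'}$. By lemma 4 and $i\le M$, the bracket in table 1 is $D(\rho,\rho')-i+\frac12\pm\frac14$. By (5), the field is saturated with sign $2b_u-1$. If instead $\chi_\rho\neq\chi_{\rho'}$, the bracket has magnitude $T/2+O(1)$, and its sign is set by the parities. Up to a negligible error,
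$$\tanh F_u=(2b_u-1)\frac{1+\chi_\rho\chi_{\rho'}}2-\operatorname{sign}(a_\rho)\frac{\chi_\rho-\chi_{\rho'}}2.$$
Summing over time and using lemma 6 gives $r_u=b_u\bar t\pm3\gamma$.

For a gate $j$, lemma 6 gives
$$r_j(t)=\frac1T\sum_{i<t}\frac{1+\tanh F_j(i)}2+O(T^{-1/3}).\tag{8}$$
At a regular time, its bracket in table 1 is
$$E_j=\bar t-\tau_j-2\sum_{u\sim j}r_u\pm2\gamma.$$
Since $Z[\alpha_j]=O(T^7)$, the field is saturated with the sign of $E_j$ whenever $|E_j|\ge\gamma$. We use induction on $t$, assuming the claim for all gates at all earlier times.

Suppose that $b_j=1$. All neighbors of $j$ have value zero, so $E_j=\bar t-\tau_j\pm8M\gamma$ at earlier regular times. The field is therefore saturated with the sign of $\bar t-\tau_j$, except at irregular times and at times with $|\bar t-\tau_j|<9M\gamma$. There are at most $(18M+1)\gamma T+1$ such times, and (8) gives the bound $20M\gamma$.

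Suppose that $b_j=0$. Some input $u$ of $j$ has $b_u=1$, and $\tau_u\le\tau_j-50M^2\gamma$. At every earlier regular time,
$$E_j\le\bar t-\tau_j-2(\bar t-\tau_u)_++42M^2\gamma\le\tau_u-\tau_j+42M^2\gamma\le-\gamma.$$
Up to negligible terms, only irregular times contribute to (8). Hence $|r_j|\le3\gamma$. ∎

We now combine the lemmas. All the events used hold together with probability at least $1-19\delta'\ge1-\delta$. Since $\tau_j\le50M^3\gamma$, lemma 7 gives, for every gate,
$$Q_j=\pi T(2r_j-\hat C)=\pi T\big((2b_j-1)\bar t\pm150M^3\gamma\big).$$
The labeled steps and all other types contribute $O(T^6)$ to $v(x)$. By (4), (7), the bound $\sum_j\varphi_j\le2BM$ and the choice of $\gamma$,
$$v(x)=\pi T^7\big(2\bar t\,\psi(x)\pm\delta\big)+O(T^6)\qquad\text{for all }x\in\mathcal X.$$
Since $|\psi(x)|\ge1$, for $\bar t\ge\delta$ this has the sign of $\psi(x)$ and magnitude at least $T^2$. By (6), the model predicts that sign. Undoing the multiplication by $\sigma$ gives $\varphi=\sigma A(\sigma S)$, which proves theorem 1. ∎

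## Supplemental: proof of theorem 3

We show that $\|v\|^2$ grows at most linearly, and that adequate models use it up at a constant rate. The constants $c_i$ depend only on $\eta,p,B$.

Let $w$ collect all trained weights. The loss $\ell$ of one point $z$ is convex and nonnegative, with $\ell(0)\le\log3$ and $\|\nabla\ell\|^2\le2\|z\|^2$. Hence $\langle\nabla\ell(w),w\rangle\ge-\log3$, and a step increases $\|w\|^2$ by at most $2\eta\log3+2\eta^2\|z\|^2$. It follows that $\|v\|^2\le c_1t$ at time $t$.

A universum step changes $\|v\|^2$ by
$$-\eta\,\theta(z)v(z)+\tfrac{\eta^2}4\theta(z)^2\|z\|^2\le0,$$
because $\theta(z)v(z)\ge\theta(z)^2$ and $\eta\|z\|^2\le4$. This is a form of the nonexpansiveness of small gradient steps used by Hardt, Recht and Singer (2016). A labeled step changes $\|v\|^2$ by at most $\eta\,y\,v(x)+c_2$, where $c_2=\eta^2(1+B^2)$.

Call an adequate model *low* if $v_1\le4c_2/\eta$. By (3), the expected change of $\|v\|^2$ at an adequate model is at most
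$$(1-p)\Big(c_2-\frac{\eta v_1}2\Big)\le(1-p)c_2\big(2\cdot\mathbf 1[\text{low}]-1\big).\tag{9}$$

Put $t_*=\lceil\delta T\rceil$, and let $\tau$ be the first time from $t_*$ on at which the model is not adequate. At an adequate model, a step on either outlier lowers $v_1$ by at least $\eta B/2$. So from a low model, $k=\lceil8c_2/(\eta^2B)\rceil$ consecutive outlier steps force the time $\tau$ to occur. Condition (2) implies that outliers make up at least a fraction $1/B$ of $S$, so such a run has probability at least $((1-p)/B)^k$. The expected number of low times in $[t_*,\tau)$ is therefore at most $c_3=k(B/(1-p))^k$.

Summing (9) from $t_*$ to $\min(\tau,T)$ gives
$$0\le c_1t_*+(1-p)c_2\big(2c_3-\mathrm E[\min(\tau,T)-t_*]\big).$$
Hence $\mathrm E[\min(\tau,T)-t_*]\le c_4t_*$. Since $t_*\le2\delta T\le T/2$, Markov's inequality gives $\Pr[\tau>T]\le4c_4\delta$. ∎
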